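# Exact minimax risk for affine stochastic delay equations with finite, growing or infinite delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe on $[0,T]$ the stationary solution of
$$dX(t)=\Big(aX(t)+\int_0^\infty X(t-u)g(u)\,du\Big)dt+dW(t)$$
and estimate $g$ under squared $L^2$-loss. The parameters obey a uniform stability condition, and $g$ lies in a Sobolev ball of any order $s>0$. If $\int u^{2\beta}g(u)^2du$ is bounded, the minimax risk has order $T^{-2/(2+3/s+1/\beta)}$. If the delay has finite length $\rho$, bounded away from zero, the order is $(\rho/T)^{2s/(2s+3)}$ in the whole range $\rho=o(T)$, and uniform consistency is impossible beyond this range. In both cases, and for exponentially decaying $g$, we find the exact asymptotic constant. It is attained without knowledge of the smoothness, the decay or the stability margin. We also find the exact constant for the fixed-delay class studied by Reiß, provided its radius exceeds the smallest norm compatible with the stability constraint.

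**Keywords:** stochastic delay equations; infinite delay; Pinsker constant; sharp adaptation; Wiener–Hopf equation; blockwise Stein estimator

**AMS subject classification:** 62G20, 62M09, 62C20, 34K50

## 1 Introduction

In a system with distributed delay, a weight function describes how strongly each past state acts on the present one. Usually neither its smoothness nor its reach into the past is known. We study how these two features together determine the accuracy with which it can be estimated. The model is
$$dX(t)=\Big(aX(t)+\int_0^\infty X(t-u)g(u)\,du\Big)dt+dW(t),\tag{1.1}$$
where $W$ is a Brownian motion, $a\in\mathbb R$ and the real function $g\in L^2(0,\infty)$ are unknown, and the stationary solution is observed on $[0,T]$.

The starting point is the main theorem of [Reiß00]. There $a=0$, and $g$ lives on a known fixed interval, belongs to a Sobolev ball of known order $s>\frac12$ and satisfies a uniform stability condition. The minimax mean squared error is shown to have order $T^{-2s/(2s+3)}$, and the upper bound for $s\le\frac12$ is left open. We determine the risk up to a factor $1+o(1)$, adaptively and for every $s>0$. We also allow the delay to grow with $T$ or to be infinite.

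**1.1. Definition.** Let $\chi(\lambda):=\lambda-a-\int_0^\infty e^{-\lambda u}g(u)\,du$. For $K>1$, the set $\mathcal M_K$ consists of the pairs $(a,g)$ with
$$|\chi(\lambda)-(1+\lambda)|\le K,\qquad |\chi(\lambda)|\ge K^{-1}|1+\lambda|\qquad(\operatorname{Re}\lambda>0).$$
If $a=0$ and $g$ has bounded support, $v_0(g)$ is the largest real part of a zero of $\chi$.

A pair with $g\in L^1\cap L^2$ belongs to some $\mathcal M_K$ as soon as $\chi$ has no zero in the closed right half plane.

Write $\hat h(\xi)=\int h(u)e^{-i\xi u}du$, $d\bar\xi=d\xi/2\pi$, $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and $\|h\|_{H^s}^2=\int\langle\xi\rangle^{2s}|\hat h|^2d\bar\xi$. Given $r\in(0,\infty]$, let $\|h\|_s$ be the smallest $H^s(\mathbb R)$-norm of an extension of $h|_{(0,r)}$. The exact constants below refer to this norm.

**1.2. Definition.** Fix $s,S,L,\alpha,\beta,\delta>0$ and $K>1$. The class $\Theta$ is one of the following. In (I)–(IV) it consists of all $(a,g)\in\mathcal M_K$ with $\|g\|_s\le S$ and the stated property.

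- **(I) Polynomial decay.** Here $r=\infty$ and $\int u^{2\beta}g(u)^2du\le L^2$.
- **(II) Exponential decay.** Here $r=\infty$ and $\int e^{2\alpha u}g(u)^2du\le L^2$. We put $\rho:=\frac{s\log T}{\alpha(2s+3)}$.
- **(III) Finite delay of unknown length.** Here $r=\infty$ and $g=0$ on $(\rho,\infty)$.
- **(IV) Finite delay of known length.** Here $r=\rho$ and $g=0$ on $(\rho,\infty)$, so $g$ may jump at $\rho$.
- **(V) The class of [Reiß00].** Here $r=\rho$ is fixed, $a=0$, $g=0$ on $(r,\infty)$, $\|g\|_s\le S$ and $v_0(g)\le-\delta$. We assume $S>S_\delta:=\inf\{\|g\|_s: g\in H^s(0,r),\ v_0(g)\le-\delta\}$.

In (III) and (IV), $\rho=\rho_T$ satisfies $\liminf\rho_T>0$ and $\rho_T=o(T)$. We set $S_*:=S$ in (I)–(IV) and $S_*:=(S^2-S_\delta^2)^{1/2}$ in (V).

With the convention $1/\beta=0$ in cases (II)–(V), put
$$d:=\frac3s+\frac1\beta,\qquad c_*:=\frac{\Gamma(1+\frac3{2s})\,\Gamma(1+\frac1{2\beta})}{3\pi(d+1)(d+2)\,\Gamma(1+\frac d2)},$$
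and define
$$\psi_T:=(d+2)\Big(\frac{c_*}{T}\Big(\frac{sS^2}3\Big)^{\frac3{2s}}(\beta L^2)^{\frac1{2\beta}}\Big)^{\frac2{d+2}}\quad\text{in case (I)},\tag{1.2}$$
$$\psi_T:=\frac{2s+3}3\,S_*^{\frac6{2s+3}}\Big(\frac{s\,\rho}{\pi(s+3)(2s+3)\,T}\Big)^{\frac{2s}{2s+3}}\quad\text{in cases (II)–(V)}.\tag{1.3}$$
Theorems 5.4 and 6.2 together give the main result.

> *For each class of Definition 1.2, as $T\to\infty$,*
> $$\inf_G\sup_{(a,g)\in\Theta}\mathbb E\|G-g\|^2_{L^2(0,\infty)}=(1+o(1))\,\psi_T,$$
> *where $G$ ranges over all estimators based on $(X(t),0\le t\le T)$. The bound is attained by an estimator which uses only $r$ and a sufficiently slowly decreasing window width $b$, see (2.8).*

With $r=\infty$ and $b=1/\log T$, one estimator is sharp over all classes (I) and (II), and over all classes (III) with $\rho\le T^{1-\varepsilon}$ for some $\varepsilon>0$. The condition $\rho=o(T)$ is necessary even for consistency (Corollary 6.3). Case (V) answers the question on $s\le\frac12$ in [Reiß00, Remark 5.9]. It also shows that stability uses up part of the Sobolev radius: the constant contains $S^2-S_\delta^2$ in place of $S^2$. Observing $[-r,T]$, as in [Reiß00], only replaces $T$ by $T+r$.

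We do not invert an empirical covariance operator. In section 2 we write $g=\theta+\theta'$ and $\theta=A-\Psi$, where $A$ is a covariance kernel and the nonlinear term $\Psi$ is a convolution. Section 3 provides an unbiased estimate of $A$. In section 4 the term $\Psi$ is estimated with an error which stays negligible after differentiation. In section 5 the derivative is estimated by shrinkage on rectangles of the lag–frequency plane. Section 6 contains the lower bound.

The closest earlier work after [Reiß00] is [Reiß05]. It treats a fixed delay interval with point masses at the ends and obtains the adaptive rate $(T/\log T)^{-s/(2s+3)}$ over Besov classes by wavelet thresholding. Estimation of the delay time is studied in [Reiß04]. I know of no earlier minimax result for (1.1) with growing or infinite delay. For autoregressions of infinite order in discrete time, where no smoothness in the lag is involved, see [Shibata80] and [GoldZee01]. Exact constants go back to [Pinsker80]. They are known for spectral densities [Efromovich98], for the drift of ergodic diffusions [Dalalyan05] and for functional linear regression [Meister11].

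Several ideas are borrowed. Blockwise shrinkage is due to [EfrPin84], and its Stein form on weakly geometric blocks for inverse problems to [CavTsy02]. The kernel $A$ plays the role of Krein's accelerant, see [Denisov06]. The pilot estimator combines a contrast of Whittle's type [Whittle53] with a complexity penalty as in [BarCov91]. The lower bound uses localised priors in the spirit of [GolNus90], and the van Trees inequality as in [BelLev95].

Norms without a subscript are Hilbert space or operator norms, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Functions on intervals are extended by zero unless stated otherwise, and $D$ denotes differentiation. We write $\ell:=\log T$ and $\psi:=\psi_T$. All estimates are meant for large $T$. The constants in $\lesssim$ and $\asymp$ and the terms $o(1)$ may depend on the class, but they are uniform over $\Theta$, and the constants do not depend on $T$.

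## 2 Stochastic delay equations with unbounded delay

Let $(a,g)\in\mathcal M_K$. Both $1/\chi$ and $(\lambda-\chi)/\chi$ belong to the Hardy space of the right half plane. By the Paley–Wiener theorem, $1/\chi$ is the Laplace transform of a function $x_0\in L^2(0,\infty)$ with $x_0(0)=1$ and $x_0'=ax_0+g*x_0\in L^2$. By the stochastic Fubini theorem,
$$X(t):=\int_{-\infty}^tx_0(t-v)\,dW(v)$$
solves (1.1), the integral over the lags converging in mean square. This is the stationary solution that we observe. It is centred Gaussian with spectral measure $|\chi(i\xi)|^{-2}d\bar\xi$.

For $u>0$ define
$$\theta(u):=(1+a)e^{-u}+\int_0^ue^{-(u-v)}g(v)\,dv,\qquad\text{so that}\quad g=(1+D)\theta\ \text{ on }(0,\infty).$$
Then $1-\hat\theta(\xi)=\chi(i\xi)/(1+i\xi)$. With $f:=|1-\hat\theta|^{-2}$, Definition 1.1 gives
$$|\hat\theta(\xi)|\le K\langle\xi\rangle^{-1},\qquad (K+1)^{-2}\le f\le K^2,\qquad|f(\xi)-1|\lesssim\langle\xi\rangle^{-1}.\tag{2.1}$$
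Let $A\in L^2(\mathbb R)$ be the real even function with $\hat A=f-1$, and put $\Psi:=A*\theta\in H^1(\mathbb R)$. We need the classical Wiener–Hopf equation of prediction theory in the following form.

**2.1. Proposition.** *We have $\theta=A-\Psi$ on $(0,\infty)$.*

*Proof.* The function $(1+\lambda)/\chi(\lambda)-1$ is bounded by $K^2/|1+\lambda|$. It is therefore the Laplace transform of some real $y\in L^2(0,\infty)$. The Fourier transform of $A-\Psi-\theta$ is $f(1-\hat\theta)-1=\overline{\hat y}$. Hence $A-\Psi-\theta=y(-\cdot)$, which vanishes on $(0,\infty)$. $\square$

**2.2. Lemma.** *If $(a,g)\in\mathcal M_K$, $g=0$ on $(r,\infty)$ and $\|g\|_s\le S$, then $\|\theta\|_{s+1}+\|\theta\|_\infty\lesssim1$, uniformly in $r$. For every $R>0$,*
$$\|\theta-\theta(R)e^{-(\cdot-R)}\|_{L^2(R,\infty)}\le\|g\|_{L^2(R,\infty)}.\tag{2.2}$$

*Proof.* Letting $\lambda\to\infty$ in Definition 1.1 gives $|1+a|\le K$, so $\|\theta\|_\infty\le K+S$. Let $g^\circ$ be the extension of $g|_{(0,r)}$ of minimal norm. The function $\theta^\circ:=(1+D)^{-1}g^\circ$ has $H^{s+1}$-norm at most $S$. On $(0,r)$, the difference $\theta-\theta^\circ$ is a bounded multiple of $e^{-u}$, and $e^{-u}|_{(0,\infty)}$ extends to a Schwartz function. Finally, the function on the left of (2.2) is the convolution of $g\mathbf 1_{(R,\infty)}$ with a probability density. $\square$

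We keep the notation $g^\circ$. The next lemma explains the radius $S_*$ in case (V). We use [Reiß00, Theorem 2.6]: for fixed $r$, weak convergence of the delay measures implies convergence of $v_0$.

**2.3. Lemma.** *In case (V) the following holds.*

1. *$\Theta\subset\mathcal M_K$ for some $K$.*
2. *$\limsup_{M\to\infty}\sup_\Theta\int_{|\xi|\ge M}\langle\xi\rangle^{2s}|\widehat{g^\circ}|^2d\bar\xi\le S_*^2$.*
3. *$S_\delta=\inf\{\|g\|_s:v_0(g)<-\delta\}$.*

*Proof.* (1) For $\operatorname{Re}\lambda\ge0$ we have $|\chi(\lambda)-1-\lambda|\le1+\sqrt rS$. This also gives the lower bound on $|\chi|$ for large $|\lambda|$. For bounded $\lambda$, use that $\Theta$ is compact in $L^2(0,r)$ and that $\chi(\lambda)$ is nonzero and jointly continuous in $(g,\lambda)$.

(2) Let $g_n\in\Theta$ and $M_n\to\infty$. After passing to a subsequence, $g_n^\circ$ converges weakly in $H^s(\mathbb R)$ to some $F$. Then $v_0(F|_{(0,r)})\le-\delta$, so $\|F\|_{H^s}\ge S_\delta$. Weak lower semicontinuity on each fixed frequency interval gives $\liminf_n\int_{|\xi|<M_n}\langle\xi\rangle^{2s}|\widehat{g_n^\circ}|^2d\bar\xi\ge S_\delta^2$. The integral over all frequencies is at most $S^2$.

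(3) Suppose $v_0(g)=-\delta$. Let $\lambda_i$ be the finitely many zeros of $\chi$ with real part $-\delta$, and $m_i$ their multiplicities. The functions $u^je^{-\lambda_iu}$ are linearly independent. So there is $h\in C_c^\infty(0,r)$ such that $\phi(\lambda):=1-\int e^{-\lambda u}h(u)du$ vanishes to order at least $m_i$ at each $\lambda_i$. By conjugation symmetry we may take $h$ real.

Choose $\delta'>\delta$ so that $\chi$ has no other zeros in $\operatorname{Re}\lambda\ge-\delta'$. For $0<\tau\le1$, the zeros of $\chi-\tau\phi$ in this half plane lie in a fixed disc. For small $\tau$, Rouché's theorem shows that there are $\sum m_i$ of them, so they are exactly the $\lambda_i$. Now $(\chi-\tau\phi)(\lambda+\tau)$ is the characteristic function of $(0,g_\tau)$ with $g_\tau(u):=e^{-\tau u}(g-\tau h)(u)$. Thus $v_0(g_\tau)=-\delta-\tau$, and $\|g_\tau-g\|_s\to0$ as $\tau\to0$. $\square$

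We now fix the scales of the problem. On $\{x>0,\ y\in\mathbb R\}$ let $d\omega:=y^2dx\,dy/2\pi$. In case (I) put $q(x,y):=(x^{2\beta}+|y|^{2s})^{1/2}$. In the other cases put $q(x,y):=|y|^s$ for $x\le1$ and $q(x,y):=\infty$ for $x>1$. Then $\omega(q\le t)=(d+1)(d+2)c_*t^d$. In case (I) this follows from polar coordinates in $(x^\beta,|y|^s)$, which also show that the angular mean of $|y|^{2s}/q^2$ is $3/(sd)$. Consequently
$$\begin{aligned}\int(1-q)_+\,d\omega&=(d+2)c_*,&\int(1-q)_+^2\,d\omega&=2c_*,\\ \int|y|^{2s}(q^{-1}-1)_+\,d\omega&=3c_*/s,&\int x^{2\beta}(q^{-1}-1)_+\,d\omega&=c_*/\beta,\end{aligned}\tag{2.3}$$
where the last identity concerns case (I) only.

Define the frequency scale $N$, and in case (I) also the lag scale $\rho$, by
$$S_*^2N^{-2s}=\frac{3c_*}s\,\frac{\rho N^3}T,\qquad\text{and in case (I)}\quad L^2\rho^{-2\beta}=\frac{c_*}\beta\,\frac{\rho N^3}T.\tag{2.4}$$
Solving these equations and comparing with (1.2) and (1.3) gives
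$$\psi=(d+2)c_*\frac{\rho N^3}T\asymp N^{-2s},\qquad N^{2s+3}\asymp T/\rho\to\infty.\tag{2.5}$$
In case (I), $\rho\asymp T^{1/(\beta(d+2))}$, with an exponent in $(0,1)$. In all cases $\rho\gtrsim1$, so $\rho N\gtrsim T^{1/(2s+3)}$ and
$$\ell^n/T\lesssim\psi/N\quad\text{for every }n.\tag{2.6}$$
With $\eta:=\min(2\beta,\frac12)$ in case (I) and $\eta:=\frac12$ otherwise, the definitions of the classes yield
$$\|g\|^2_{L^2(\rho N/4,\infty)}\lesssim N^{-\eta}\psi,\qquad\text{and in (II)–(V)}\quad\|g\|^2_{L^2(\rho,\infty)}=o(\psi).\tag{2.7}$$

The estimator has one tuning sequence $b=b_T$, for which we assume
$$1/\log T\le b\to0,\qquad b^n\,T/\rho\to\infty\ \text{ for every }n.\tag{2.8}$$
For instance, $b=1/\log(T/\bar\rho)$ is admissible for any $\bar\rho=o(T)$ with $\bar\rho\ge\max(\rho,1)$. If $\rho\le T^{1-\varepsilon}$, so is $b=1/\log T$. We put $\Lambda:=\log(1/b)$. Thus $\Lambda\to\infty$, while $\Lambda$ and $1/b$ are $N^{o(1)}$.

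## 3 Convergence results

The process $Z(t):=X(t)-X(0)+\int_0^tX(v)dv$ is observed. Its integrals $\int\varphi\,dZ$ are centred Gaussian with variance $\int f|\hat\varphi|^2d\bar\xi$. Their covariance operator $\Sigma$ on $L^2(0,T)$ is therefore the identity plus the operator with kernel $A(t-v)$, and $(K+1)^{-2}\le\Sigma\le K^2$.

Let $k=\sum_{i\ne j}k_{ij}\mathbf 1_{I_i\times I_j}$ be a symmetric step kernel with disjoint intervals $I_i\subset[0,T]$, and put $\mathcal I(k):=\sum k_{ij}\int_{I_i}dZ\int_{I_j}dZ$. The mean of $\mathcal I(k)$ is $\iint k(t,v)A(t-v)\,dt\,dv$. Its centred part is the double Wiener integral of $\Sigma^{1/2}k\Sigma^{1/2}$ with respect to the isonormal process $\varphi\mapsto\int\Sigma^{-1/2}\varphi\,dZ$. These statements extend by continuity to all symmetric $k\in L^2([0,T]^2)$. Step approximations with summable errors converge almost surely under every parameter, so $\mathcal I(k)$ is a statistic.

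**3.1. Definition.** For $\varphi\in L^2(0,T/2)$ put $\kappa(u):=\frac{\varphi(|u|)}{2(T-|u|)}$ and $k(t,v):=\kappa(t-v)$. Set
$$A_T(\varphi):=\mathcal I(k),\qquad\zeta(\varphi):=A_T(\varphi)-\langle A,\varphi\rangle.$$
If $B$ is a Hilbert–Schmidt operator from $L^2(0,T/2)$ to a real Hilbert space with orthonormal basis $(e_i)$, set $BA_T:=\sum_iA_T(B^*e_i)e_i$ and $\zeta_B:=BA_T-BA$.

The normalisation of $\kappa$ gives $\mathbb E\zeta(\varphi)=0$. At high frequencies and at lags $o(T)$, the error has asymptotically the variance of white noise of level $T^{-1/2}$, whatever the parameter.

**3.2. Proposition.** *If $\varphi$ is supported in $[0,R]$ with $R\le T/2$, then*
$$\big|T\,\mathbb E\zeta(\varphi)^2-\|\varphi\|^2\big|\lesssim\|\varphi\|\,\|\varphi\|_{H^{-1}}+\sqrt{R/T}\,\|\varphi\|^2.\tag{3.1}$$
*In particular $\mathbb E\zeta(\varphi)^2\lesssim\|\varphi\|^2/T$. If $y$ is the even extension of $\varphi$, then for all $x>0$*
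$$\mathbb P\Big(|\zeta(\varphi)|>C\big(\|y\|\sqrt{x/T}+\|\hat y\|_\infty\,x/T\big)\Big)\le4e^{-x}.\tag{3.2}$$

*Proof.* We have $\mathbb E\zeta(\varphi)^2=2\operatorname{tr}(k\Sigma k\Sigma)$ and
$$2\|k\|_{HS}^2=\int\frac{\varphi(u)^2}{T-u}\,du=\frac{\|\varphi\|^2}T\big(1+O(R/T)\big).$$
These two quantities differ by at most $C\|k\|_{HS}\|(\Sigma-\mathrm{Id})k\|_{HS}$. For $v\in[R,T-R]$, the function $k(\cdot,v)$ is an untruncated translate of $\kappa$. Using (2.1) for these $v$, and the boundedness of $\Sigma$ for the others, we get
$$\|(\Sigma-\mathrm{Id})k\|_{HS}^2\lesssim T\|\kappa\|_{H^{-1}}^2+R\|\kappa\|^2.$$
Since $T\|\kappa\|\lesssim\|\varphi\|$ and $T\|\kappa\|_{H^{-1}}\lesssim\|\varphi\|_{H^{-1}}+(R/T)\|\varphi\|$, this proves (3.1).

Next, $\zeta(\varphi)$ is a sum of independent centred chi-square variables, weighted by the eigenvalues of $\Sigma^{1/2}k\Sigma^{1/2}$. Apply the Bernstein inequality [LauMas00, Lemma 1] to the positive and the negative weights separately. It bounds $|\zeta(\varphi)|$ by $C(\|k\|_{HS}\sqrt x+\|\hat\kappa\|_\infty x)$ outside an event of probability $4e^{-x}$. Write $\kappa=y\,\phi(\cdot/T)/(2T)$, where $\phi$ is a fixed Lipschitz function of compact support which equals $(1-|u|)^{-1}$ on $[-\frac12,\frac12]$. As $\hat\phi\in L^1$, we have $\|\hat\kappa\|_\infty\lesssim\|\hat y\|_\infty/T$. $\square$

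**3.3. Proposition.** *For every vector $y$ in the target space of $B$,*
$$\mathbb E\|\zeta_B\|^2\lesssim\frac{\|B\|_{HS}^2}T,\qquad\mathbb E\langle\zeta_B,y\rangle^2\lesssim\frac{\|B\|^2\|y\|^2}T,\qquad\operatorname{Var}\|\zeta_B\|^2\lesssim\frac{\|B\|^2\|B\|_{HS}^2}{T^2}.$$

*Proof.* The first two bounds follow from Proposition 3.2. Let $\kappa_i,k_i,\zeta_i$ belong to $\varphi_i=B^*e_i$, and put $Q_i:=\Sigma^{1/2}k_i\Sigma^{1/2}$. The cumulant formula for Gaussian quadratic forms gives
$$\operatorname{Cov}(\zeta_i^2,\zeta_j^2)=2(\mathbb E\zeta_i\zeta_j)^2+32\operatorname{tr}(Q_i^2Q_j^2)+16\operatorname{tr}\big((Q_iQ_j)^2\big)\le2(\mathbb E\zeta_i\zeta_j)^2+48\operatorname{tr}(Q_i^2Q_j^2).$$
The sum $\sum_{i,j}(\mathbb E\zeta_i\zeta_j)^2$ is at most the norm times the trace of the covariance operator of $\zeta_B$. It therefore has the required order. Further,
$$\sum_{i,j}\operatorname{tr}(Q_i^2Q_j^2)\le\Big\|\sum_iQ_i^2\Big\|\sum_j\|Q_j\|_{HS}^2\lesssim\Big\|\sum_iQ_i^2\Big\|\frac{\|B\|_{HS}^2}T.$$
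Now $\hat\kappa_i(\xi)=\langle e_i,Bc_\xi\rangle$ with $c_\xi(u)=\cos(\xi u)/(T-u)$ on $(0,T/2)$, and $\|c_\xi\|^2\le1/T$. So for $h\in L^2(0,T)$,
$$\sum_i\|k_ih\|^2\le\int\sum_i|\hat\kappa_i|^2|\hat h|^2d\bar\xi\le\|B\|^2\|h\|^2/T.$$
Hence $\|\sum_iQ_i^2\|\le K^4\|B\|^2/T$. $\square$

## 4 Estimation of the nonlinear term

We first construct a pilot estimator of $\theta$. Let $\mathcal C$ be the closed convex set of real $\vartheta\in L^2(0,T/2)$ with $\|\hat\vartheta\|_\infty\le\Lambda$, viewed as a subset of $L^2(0,\infty)$. For $\vartheta\in\mathcal C$ let $y_\vartheta$ be the even function with Fourier transform $|1-\hat\vartheta|^2-1$. It is supported in $[-T/2,T/2]$. Define the contrast
$$\gamma(\vartheta):=\|\vartheta\|^2+2A_T(y_\vartheta|_{(0,T/2)}).$$
The norm $\|h\|_f^2:=\int f|\hat h|^2d\bar\xi$ is equivalent to the $L^2$-norm. By Proposition 2.1,
$$\mathbb E\gamma(\vartheta)=\|\vartheta\|_f^2-2\langle A,\vartheta\rangle=\|\vartheta\|_f^2-2\langle\theta+\Psi,\vartheta\rangle=\|\vartheta-\theta\|_f^2-\|\theta\|_f^2.\tag{4.1}$$

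For integers $1\le j,k,m,n\le T$ put $R:=\min(j,r)$. Consider the space spanned by $e^{-u}\mathbf 1_{(R,\infty)}(u)$ and by the piecewise polynomials of degree less than $k$ on $n$ equal subintervals of $[0,R]$. In its ball of radius $m$, choose a $1/m$-net with at most $(3m^2)^{kn+1}$ points. Project these points onto $\mathcal C$ and give them the weight $\Delta:=(kn+1)\log(3m^2)+4\ell$.

Let $\mathcal N$ be the finite set of all points obtained in this way, each with its smallest weight. Then $\sum_{\mathcal N}e^{-\Delta(\vartheta)}\le1$. Let $\tilde\theta$ minimise $\gamma(\vartheta)+\Lambda^3\Delta(\vartheta)/T$ over $\mathcal N$.

Let $\tilde z(\xi)$ be the projection of the Fourier transform of $\tilde\theta$ at $\xi$ onto the disc $\{|z|\le\Lambda/\langle\xi\rangle\}$. We define $\tilde\Psi$ as the real function with Fourier transform $\Phi(\tilde z(\xi))$, where
$$\Phi(z):=z\big(\max(|1-z|,\Lambda^{-1})^{-2}-1\big).$$

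**4.1. Proposition.** *Under (2.8), $\sup_\Theta\mathbb E\|\tilde\Psi-\Psi\|_{H^1}^2=o(\psi)$.*

*Proof.* For $\Lambda\ge K$, the value $\hat\theta(\xi)$ lies in the disc above and $\hat\Psi=\Phi(\hat\theta)$. The second factor of $\Phi$ is $2\Lambda^3$-Lipschitz and vanishes at $0$. So $\Phi$ has Lipschitz constant at most $4\Lambda^4/\langle\xi\rangle$ on the disc, and we gain one derivative:
$$\|\tilde\Psi-\Psi\|_{H^1}\le4\Lambda^4\|\tilde\theta-\theta\|.\tag{4.2}$$

Fix $\vartheta_0\in\mathcal N$. The function $y=y_\vartheta-y_{\vartheta_0}$ satisfies $\|y\|\le2(1+\Lambda)\|\vartheta-\vartheta_0\|$ and $\|\hat y\|_\infty\le(1+\Lambda)^2$. Apply (3.2) at level $x+\Delta(\vartheta)$ and take a union bound. With probability at least $1-4e^{-x}$, for all $\vartheta\in\mathcal N$,
$$|(\gamma-\mathbb E\gamma)(\vartheta)-(\gamma-\mathbb E\gamma)(\vartheta_0)|\le\tfrac14\|\vartheta-\vartheta_0\|_f^2+C\Lambda^2(\Delta(\vartheta)+x)/T.$$
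Once $\Lambda\ge C$, the definition of $\tilde\theta$ and (4.1) give on this event
$$\tfrac12\|\tilde\theta-\theta\|_f^2\le\tfrac32\|\vartheta_0-\theta\|_f^2+\Lambda^3(\Delta(\vartheta_0)+x)/T.$$
Integration in $x$ yields
$$\mathbb E\|\tilde\theta-\theta\|^2\lesssim\|\vartheta_0-\theta\|^2+\Lambda^3\Delta(\vartheta_0)/T.\tag{4.3}$$

Choose $j=\lceil\rho N\rceil$, $k=\lceil s\rceil+1$, $m=\lceil N^{s+1}\rceil$ and $n=\lceil RN\rceil$. All four are at most $T$ by (2.5). Piecewise polynomials of mesh at most $1/N$ approximate $\theta$ on $[0,R]$ with error $\lesssim N^{-s-1}\|\theta\|_{s+1}$. The constant does not depend on $R$, as one sees by applying Taylor's formula on each piece at order $k$ and interpolating with order $0$. By Lemma 2.2 and (2.7), the net thus contains a point at squared distance $\lesssim N^{-2s-2}+N^{-\eta}\psi$ from $\theta$.

Projection onto $\mathcal C$ increases the distance by at most $\operatorname{dist}(\theta,\mathcal C)$. To bound this, multiply $\theta$ by the trapezoid which equals $1$ on $[-T/4,T/4]$ and $0$ outside $[-T/2,T/2]$. Its Fourier transform has $L^1(d\bar\xi)$-norm at most $3$, so the product lies in $\mathcal C$ when $\Lambda\ge3K$. Using (2.2) at $T/8$,
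$$\operatorname{dist}(\theta,\mathcal C)^2\le\|\theta\|^2_{L^2(T/4,\infty)}\lesssim e^{-T/4}+\|g\|^2_{L^2(T/8,\infty)}\lesssim N^{-\eta}\psi.$$
Finally, $\Delta(\vartheta_0)/T\lesssim(\rho N^2\log N+\ell)/T\lesssim N^{-1/2}\psi$. By (4.2) and (4.3), the risk of $\tilde\Psi$ is $\lesssim\Lambda^{11}N^{-\eta}\psi=o(\psi)$. $\square$

## 5 Construction of the estimator

We use a linear extension operator $\mathcal E:L^2(0,r)\to L^2(\mathbb R)$ with $\|\mathcal Eh\|_{H^\sigma}\le C_\sigma\|h\|_\sigma$ for all $\sigma\ge0$ simultaneously. On a half line, the reflection formula of [Seeley64] has this property for integer $\sigma$, hence for all $\sigma\ge0$ by interpolation. We apply it to smooth cut-offs of $h$ within distance $\min(r,1)/3$ of each finite endpoint. The constants are then uniform for $r$ bounded away from zero. By Lemma 2.2,
$$\bar g:=(1+D)\mathcal E\theta\quad\text{satisfies}\quad\bar g=g\text{ on }(0,r),\qquad\|\bar g\|_{H^s}\lesssim1.$$

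Fix a real even $w\in C_c^\infty(-1,1)$ with $\|w\|=1$, and put $w_b:=b^{-1/2}w(\cdot/b)$. Consider the windowed Fourier transform
$$Vh(x,\xi):=\int h(u)w_b(u-x)e^{-i\xi u}du.$$
By Plancherel's theorem,
$$\int|Vh(x,\xi)|^2d\bar\xi=(h^2*w_b^2)(x),\qquad\int|Vh(x,\xi)|^2dx=\int|\hat h(\xi-\tau)|^2|\hat w_b(\tau)|^2d\bar\tau.\tag{5.1}$$
So $V$ is an isometry into $L^2(dx\,d\bar\xi)$, which we regard as a real Hilbert space.

**Blocks.** The *boundary cells* are $[-b,b]$ and, if $r<\infty$, $[r-b,r+b]$. The *interior cells* partition $[b,r-b]$ if $r<\infty$, and $[b,T/4]$ if $r=\infty$. They are intervals $[x,x']$ with $1+1/\ell\le x'/x\le1+3/\ell$.

For each cell $I$ put $\nu_0:=0$ and $\nu_j:=(1+1/\ell)^{j-1}\ell^9/|I|$ for $j\ge1$. The *blocks* are the sets $J=I\times\{\nu_j\le|\xi|<\nu_{j+1}\}$ with $\nu_j<T$. We write $[x_J,x_J']:=I$ and $\nu_J:=\nu_j$. There are $O(\ell^4)$ blocks, each of $dx\,d\bar\xi$-measure $|J|\ge\ell^8/\pi$. Since $|I|\ge\ell^{-2}$, we have $\nu_1\le\ell^{11}$.

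**Block statistics.** Put $B_J:=\mathbf 1_JV(1+D)\mathcal E$, with the derivative moved onto the window:
$$B_Jh(x,\xi)=\int(\mathcal Eh)\,\varphi_{x,\xi}\,du,\qquad\varphi_{x,\xi}:=(1-D)\big(w_b(\cdot-x)e^{-i\xi\cdot}\big),\qquad(x,\xi)\in J.$$
For large $T$ this involves $h$ only on $(0,T/2)$. We have
$$\|\varphi_{x,\xi}\|_{H^{-1}}=1,\qquad\|\varphi_{x,\xi}\|^2=\sigma^2(\xi):=\langle\xi\rangle^2+b^{-2}\|w'\|^2.\tag{5.2}$$
Define the nominal variance $v_J:=T^{-1}\iint_J\sigma^2(\xi)\,dx\,d\bar\xi$ and the threshold $t_J:=(1+\varepsilon_J)v_J$, where
$$\varepsilon_J:=\ell^{-1}+\Lambda\Big(\langle\nu_J\rangle^{-1}+\sqrt{x_J'/T}\Big)\ \text{ over interior cells},\qquad\varepsilon_J:=\Lambda\ \text{ over boundary cells}.$$

**5.1. Definition.** With $\mathcal S_t(y):=(1-t/\|y\|^2)_+\,y$, the estimator is
$$G_T:=\mathbf 1_{(0,r)}\,V^*\sum_J\mathcal S_{t_J}\big(B_JA_T-B_J\tilde\Psi\big).$$

The errors are not Gaussian, so we replace Stein's identity by a deterministic inequality.

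**5.2. Lemma.** *The map $\mathcal S_t$ is $2$-Lipschitz, and $\|\mathcal S_t(y)-y\|\le\sqrt t$. Let $p=\|y\|^2$ and $\varepsilon>0$. If $(1-\varepsilon)t\le\|\zeta\|^2\le t$ and $|\langle y,\zeta\rangle|\le\varepsilon\sqrt{pt}$, then, with an absolute constant $C$,*
$$\|\mathcal S_t(y+\zeta)-y\|^2\le\big(1+C\min(\varepsilon,1)\big)\frac{pt}{p+t}.$$

*Proof.* By scaling let $t=1$. The map is radial with profile $(R-1/R)_+$, which gives the first two claims. Since $\mathcal S_1(\zeta)=0$, they imply $\|\mathcal S_1(y+\zeta)-y\|\le\min(3\sqrt p,2)$. This settles the case $\varepsilon>\frac14$.

Let $\varepsilon\le\frac14$. We have $(1-2\varepsilon)(1+p)\le\|y+\zeta\|^2\le1+p+2\varepsilon\sqrt p$. So the shrinkage factor $\lambda$ satisfies
$$1-\lambda\le\frac1{(1-2\varepsilon)(1+p)},\qquad\lambda\le\frac p{1+p}+\frac{2\varepsilon\sqrt p}{(1+p)^2}.$$
The triangle inequality in $\mathbb R^2$ now gives
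$$\|\lambda\zeta-(1-\lambda)y\|^2\le(1+\varepsilon)\big(\lambda^2+(1-\lambda)^2p\big)\le(1+\varepsilon)\Big(\frac1{1-2\varepsilon}+2\varepsilon\Big)^2\frac p{1+p}.\qquad\square$$

Let $\mu$ be the measure $|V\bar g|^2dx\,d\bar\xi$ and $p_J:=\mu(J)$. Let $p_{\rm out}$ be the $\mu$-mass of the part of $\{-b\le x\le r+b\}$ not covered by blocks.

**5.3. Proposition.** *Under (2.8), uniformly over $\Theta$,*
$$\big(\mathbb E\|G_T-g\|^2\big)^{1/2}\le\Big(\sum_J(1+C\varepsilon_J)\frac{p_Jv_J}{p_J+v_J}+p_{\rm out}\Big)^{1/2}+o(\psi^{1/2}).$$

*Proof.* Put $y_J:=B_J\theta=\mathbf 1_JV\bar g$ and $\zeta_J:=\zeta_{B_J}$. By Proposition 2.1,
$$B_JA_T-B_J\tilde\Psi=y_J+\zeta_J+B_J(\Psi-\tilde\Psi).$$
On $(0,r)$ we have $g=V^*(\mathbf 1_{\{-b\le x\le r+b\}}V\bar g)$. Also $\sum_J\|B_Jh\|^2\lesssim\|h\|_{H^1}^2$. The Lipschitz property of $\mathcal S_t$ therefore gives
$$\|G_T-g\|\le\Big(\sum_J\|\mathcal S_{t_J}(y_J+\zeta_J)-y_J\|^2+p_{\rm out}\Big)^{1/2}+C\|\tilde\Psi-\Psi\|_{H^1}.\tag{5.3}$$
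Proposition 4.1 deals with the last term. Since (5.3) holds pathwise, no independence between $\tilde\Psi$ and $\zeta_J$ is needed.

By (5.2), $\|B_J\|_{HS}^2\lesssim Tv_J$. Plancherel's theorem for the windows $w_b$ and $w_b'$ gives
$$\|B_J\|^2\lesssim\sup_J\sigma^2\lesssim Tv_J/|J|\lesssim\ell^{-8}Tv_J.$$
By Proposition 3.3, the standard deviations of $\|\zeta_J\|^2$ and $\langle\zeta_J,y_J\rangle$ are $\lesssim\ell^{-4}v_J$ and $\lesssim\ell^{-4}\sqrt{p_Jv_J}$, respectively.

A centred Gaussian chaos of degree at most four exceeds $x$ standard deviations in modulus with probability at most $Ce^{-c\sqrt x}$ [Janson97, Theorem 6.7]. Hence, outside an event of probability $\lesssim\ell^4\exp(-c\ell^{3/2})$,
$$\big|\|\zeta_J\|^2-\mathbb E\|\zeta_J\|^2\big|\le v_J/\ell,\qquad|\langle\zeta_J,y_J\rangle|\le\sqrt{p_Jv_J}/\ell\qquad\text{for all }J.\tag{5.4}$$
The error in block $J$ is always at most $\sqrt{t_J}+\|\zeta_J\|$, and the fourth moment of this bound is at most a power of $T$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1/T)=o(\psi)$ to the mean of the sum in (5.3).

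Over an interior cell, $\varphi_{x,\xi}$ is supported in $(0,\min(r,x_J'+b))$, and $\mathbb E\|\zeta_J\|^2=\iint_J\mathbb E|\zeta(\varphi_{x,\xi})|^2dx\,d\bar\xi$. Apply (3.1) to the real and imaginary parts and use (5.2). Since $x_J'\ge b$ and $\Lambda\to\infty$, we obtain
$$\big|\mathbb E\|\zeta_J\|^2-v_J\big|\le(\varepsilon_J-\ell^{-1})v_J.$$
Over a boundary cell the same inequality follows from $\mathbb E\|\zeta_J\|^2\lesssim v_J$. So (5.4) implies $(1-2\varepsilon_J)t_J\le\|\zeta_J\|^2\le t_J$, and Lemma 5.2 applies with $\varepsilon=2\varepsilon_J$. It remains to note that $\frac{pt_J}{p+t_J}\le(1+\varepsilon_J)\frac{pv_J}{p+v_J}$ and that $(1+C\min(\varepsilon,1))(1+\varepsilon)\le1+C'\varepsilon$. $\square$

**5.4. Theorem.** *Let $\Theta$ be any class of Definition 1.2 and let $b$ satisfy (2.8). The estimator $G_T$, which uses only $r$ and $b$, satisfies*
$$\sup_{(a,g)\in\Theta}\mathbb E\|G_T-g\|^2\le(1+o(1))\,\psi_T.$$

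*Proof.* **Step 1: moments of $\mu$.** Put $M:=N^{1/2}$. We claim that for $h\in H^s(\mathbb R)$
$$\iint_{|\xi|\ge M}|\xi|^{2s}|Vh|^2dx\,d\bar\xi\le\int_{|\xi|\ge M/2}|\xi|^{2s}|\hat h|^2d\bar\xi+o(1)\|h\|_{H^s}^2.\tag{5.5}$$
Insert the second identity of (5.1). For $|\tau|\le N^{1/4}$ and $|\xi|\ge M$ we have $|\xi-\tau|\ge(1-N^{-1/4})|\xi|\ge M/2$, which gives the main term. For the other $\tau$, use $|\xi|\le\langle\xi-\tau\rangle\langle\tau\rangle$ and
$$\int_{|\tau|>N^{1/4}}\langle\tau\rangle^{2s}|\hat w_b(\tau)|^2d\tau\lesssim b^{-2s}(bN^{1/4})^{-1}\to0.$$
This proves (5.5).

On the strip $U:=\{b\le x\le r-b\}$ we have $V\bar g=Vg=Vg^\circ$. Apply (5.5) to $\bar g$ and to $g^\circ$, using Lemma 2.3(2) in case (V). This gives
$$\int_{|\xi|\ge M}|\xi|^{2s}d\mu\lesssim1,\qquad\int_{U\cap\{|\xi|\ge M\}}|\xi|^{2s}d\mu\le S_*^2+o(1).\tag{5.6}$$
The first identity of (5.1) gives, for all $R>0$,
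$$\mu(U\cap\{x\ge R+b\})\le\|g\|_{L^2(R,\infty)}^2.\tag{5.7}$$
In case (I) it also gives, on splitting the integral at $u=\sqrt b$,
$$\int_Ux^{2\beta}d\mu\le\int(u+b)^{2\beta}g(u)^2du\le L^2+o(1).\tag{5.8}$$

**Step 2: negligible blocks.** By (5.6), (5.7) and (2.7), $p_{\rm out}\lesssim T^{-2s}+N^{-\eta}\psi=o(\psi)$. Every summand in Proposition 5.3 is $\lesssim\Lambda\min(p_J,v_J)$. We remove four groups of blocks in turn.

- Blocks with $\nu_J=0$ have $v_J\lesssim\ell^{31}/T$, so they are negligible by (2.6). All other blocks satisfy $|\xi|\le2\nu_J$.
- Over the boundary cells put $N':=b^{-1/4}N$. The blocks with $\nu_J\le N'$ have $\sum v_J\lesssim bN'^3/T\lesssim b^{1/4}\psi$. The others have $\sum p_J\lesssim N'^{-2s}\lesssim b^{s/2}\psi$ by (5.6).
- Interior blocks with $x_J'>\rho N$ have $x_J\ge\rho N/2$. So $\sum p_J\lesssim N^{-\eta}\psi$ by (5.7) and (2.7).
- Interior blocks with $x_J'\le\rho N$ and $\nu_J\le M$ have $\sum v_J\lesssim\rho NM^3/T\lesssim N^{-1/2}\psi$.

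Each of these bounds remains $o(\psi)$ after multiplication by $\Lambda=\log(1/b)$.

**Step 3: the remaining blocks.** These are interior, with $x_J'\le\rho N$ and $\nu_J>M$. On them $\varepsilon_J=o(1)$ and $\sigma^2(\xi)=(1+o(1))\xi^2$, uniformly. Put
$$\lambda_J:=\Big(1-q\Big(\frac{x_J}{\rho+b},\frac{\nu_J}N\Big)\Big)_+$$
and use $\frac{pv}{p+v}\le(1-\lambda)^2p+\lambda^2v$. The function $q$ increases in $x$ and $|y|$. So (5.6) and (5.8) give, in case (I),
$$\sum(1-\lambda_J)^2p_J\le S_*^2N^{-2s}+L^2\rho^{-2\beta}+o(\psi).$$
In the other cases this holds without the term in $L$, because the blocks with $x_J>\rho+b$ have total mass $o(\psi)$ by (5.7) and (2.7). In all cases, (2.4) turns the right-hand side into $d\,c_*\rho N^3/T+o(\psi)$.

Within a block, $x$ and $|\xi|$ vary by a factor of at most $\tau:=1+3/\ell$. By (2.3),
$$\sum\lambda_J^2v_J\le\frac{1+o(1)}T\iint_{x>0}\xi^2\Big(1-q\Big(\frac x{\tau(\rho+b)},\frac\xi{\tau N}\Big)\Big)_+^2dx\,d\bar\xi=(2+o(1))\,c_*\frac{\rho N^3}T.$$
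By (2.5) the two contributions add up to $(1+o(1))\psi$. Proposition 5.3 completes the proof. $\square$

**5.5. Remark.** Once $\tilde\theta$ is given, the estimator is explicit. The pilot itself is defined by a search over a large finite set, and no claim about computing time is made. The condition $(a,g)\in\mathcal M_K$ keeps the spectral density bounded, so it excludes long-range dependence of $X$ even when the delay is infinite.

## 6 Asymptotic lower bound

The observed path carries information through its initial segment, whose length may now tend to infinity. The following lemma shows that this contribution is at most proportional to the delay.

**6.1. Lemma.** *Let $(a,g)\in\mathcal M_K$, and let $g$ and the real function $h\in L^2$ be supported in $[0,\rho]$, where $\rho\le T$. For distinct $t_1,\dots,t_n\in[0,T]$, the Fisher information of $(X(t_j))_{j\le n}$ in the model $z\mapsto(a,g+zh)$ at $z=0$ is at most*
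$$\big(T+K^2(K+1)^2(\rho+2)\big)\int f(\xi)\langle\xi\rangle^{-2}|\hat h(\xi)|^2d\bar\xi.$$

*Proof.* Call the factor in front of the integral $T'$. The isometry $\int\varphi\,dW\mapsto\int\varphi(v)e^{iv\xi}dv$ into $L^2(d\bar\xi)$ maps $X(t)$ to $F_t(\xi):=e^{it\xi}/\chi(i\xi)$. The logarithmic derivative of the spectral density with respect to $z$ is $y:=2\operatorname{Re}(\hat h/\chi)$. Let $(e_j)$ be an orthonormal basis of the complex span of the $F_{t_j}$. The information of a centred Gaussian vector with covariance matrix $C$ is $\frac12\operatorname{tr}((C^{-1}\dot C)^2)$. Here it equals
$$\frac12\sum_{j,k}|\langle ye_j,e_k\rangle|^2\le\frac12\int y^2\sum_j|e_j|^2d\bar\xi.$$
Since $\hat h/\chi$ is the transform of $h*x_0$, which vanishes on $(-\infty,0)$, we have $\frac12\int y^2d\bar\xi=\int|\hat h/\chi|^2d\bar\xi$. This is the integral in the statement. It therefore suffices to prove $|F(\xi)|^2\le T'\|F\|^2$ for all $F$ in the span, because this gives $\sum_j|e_j(\xi)|^2\le T'$.

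By variation of constants, for $t\ge\rho$ the variable $X(t)$ is a linear functional of $X|_{[0,\rho]}$ plus $\int_\rho^tx_0(t-v)dW(v)$. So $F$ is an orthogonal sum $F'+F''$. Here $F'$ lies in the closed span of $\{F_t:0\le t\le\rho\}$, and $F''$ is the transform of a function supported in $[\rho,T]$. Clearly $|F''(\xi)|^2\le T\|F''\|^2$.

Next, $(1-\hat\theta)F_t=\int_{-\infty}^te^{v-t}e^{iv\xi}dv$. So $(1-\hat\theta)F'$ is the transform of a function $\varphi$ which vanishes on $(\rho,\infty)$ and is a multiple of $e^v$ on $(-\infty,0)$. Such functions satisfy $\|\varphi\|_{L^1}^2\le(\rho+2)\|\varphi\|^2$. By (2.1), $|F'(\xi)|^2\le K^2(K+1)^2(\rho+2)\|F'\|^2$. The Cauchy–Schwarz inequality combines the two bounds. $\square$

We use the van Trees inequality [GillLev95] in the following form. Let a finite-dimensional parameter $z$ of a smooth nondegenerate Gaussian model have a smooth, compactly supported product prior. Let $I_\iota(z)$ and $I_\iota^0$ be the Fisher informations of the model and of the prior for the coordinate $z_\iota$. Then every estimator of an affine function $\phi(z)$ has Bayes quadratic risk at least $(\partial_\iota\phi)^2/(\mathbb EI_\iota+I_\iota^0)$.

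**6.2. Theorem.** *For every class of Definition 1.2,*
$$\inf_G\sup_{(a,g)\in\Theta}\mathbb E\|G-g\|^2\ge(1-o(1))\,\psi_T,$$
*where $G$ ranges over all $L^2(0,\infty)$-valued estimators based on $(X(t),0\le t\le T)$.*

*Proof.* Fix a small $\varepsilon>0$. Constants in this proof may depend on it. In cases (I)–(IV) take the centre $(a_0,g_0)=(-1,0)$, for which $\chi(\lambda)=1+\lambda$. In case (V) take $a_0=0$ and, by Lemma 2.3(3), a function $g_0$ with $v_0(g_0)<-\delta$ and $\|g_0\|_s^2\le S_\delta^2+\varepsilon S_*^2/2$.

**Step 1: the prior.** Divide $[0,1-\varepsilon]$ into finitely many intervals $I_j$ of length at most $\varepsilon$, with right endpoints $x_j$. Choose smooth functions $0\le w_j\le1$, supported in the interior of $I_j$, with $\int w_j\ge(1-\varepsilon)|I_j|$.

Let $e_\iota$ run through those sines and cosines of the orthonormal trigonometric bases of the spaces $L^2(\rho I_j)$ whose frequency $\xi_\iota$ satisfies
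$$\xi_\iota\ge\varepsilon N,\qquad q_\iota:=q(x_j,\xi_\iota/N)<1,\qquad j=j(\iota).$$
There are $O(\rho N)$ such indices. Put $h_\iota:=w_j(\cdot/\rho)e_\iota$ and
$$g:=g_0+h,\qquad h:=\sum_\iota z_\iota h_\iota,\qquad\tau_\iota^2:=(1-\varepsilon)\frac{\xi_\iota^2}T\Big(\frac1{q_\iota}-1\Big)\lesssim\frac{N^2}T.$$
The variables $z_\iota/\tau_\iota$ are independent, with a common smooth, even, compactly supported density of variance $1$ and Fisher information at most $1+\varepsilon$. A rescaled smooth truncation of the normal density will do.

Sums over $\iota$ are Riemann sums, with two functions per frequency step $2\pi/(\rho|I_j|)=o(N)$. By (2.3) and (2.4), for a sufficiently fine fixed partition,
$$\limsup_T\sum_\iota\xi_\iota^{2s}\tau_\iota^2\le(1-\varepsilon)S_*^2,\qquad\text{and in case (I)}\quad\limsup_T\sum_\iota(\rho x_{j(\iota)})^{2\beta}\tau_\iota^2<L^2.\tag{6.1}$$

We have $\|h_\iota\|\le1$ and, for every $n$,
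$$|\hat h_\iota(\xi)|\lesssim\sqrt\rho\,\big(1+\rho\,\big||\xi|-\xi_\iota\big|\big)^{-n}.\tag{6.2}$$
Splitting the frequency integral at distance $\sqrt N$ from $\pm\xi_\iota$ gives, for each real $\sigma$ and uniformly in $\iota$,
$$\|h_\iota\|_{H^\sigma}^2\le(1+o(1))\,\xi_\iota^{2\sigma}.\tag{6.3}$$
By the Riemann–Lebesgue lemma, $\langle h_\iota,e_\iota\rangle\ge1-\varepsilon-o(1)$.

**Step 2: the prior concentrates on $\Theta$.** On the whole support of the prior, $\|h\|^2\le\sum z_\iota^2\lesssim\psi$. By (6.2),
$$\|\hat h\|_\infty\lesssim N\sqrt{\rho/T}\asymp N^{-s-1/2}\to0.$$
The same bound holds for the Laplace transform of $h$ in the right half plane, by the maximum principle. In cases (I)–(IV), all these parameters therefore lie in $\mathcal M_K$, because $K>1$. In case (V) they lie in $\mathcal M_{2K}$, with $K$ from Lemma 2.3, and they satisfy $v_0(g)<-\delta$ by continuity of $v_0$.

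For any coefficients $c_\iota$ we have $\|\sum c_\iota h_\iota\|_{H^s}^2\lesssim N^{2s}\sum c_\iota^2$. This follows from Leibniz' rule for integer $s$, and then by interpolation. So the $H^s$-Gram matrix of the $h_\iota$ has norm $\lesssim N^{2s}$ and dimension $O(\rho N)$. By independence,
$$\operatorname{Var}\|h\|_{H^s}^2\lesssim\rho N\Big(\frac{N^{2s+2}}T\Big)^2\asymp\frac1{\rho N},\qquad\mathbb E\langle g_0^\circ,h\rangle_{H^s}^2\lesssim\frac{N^{2s+2}}T\asymp\frac1{\rho N}.$$
Together with (6.1) and (6.3), this shows that $\|g\|_s\le\|g_0^\circ+h\|_{H^s}\le S$ with probability tending to one.

In case (I), $\int u^{2\beta}h^2du\le\sum(\rho x_{j(\iota)})^{2\beta}z_\iota^2$. This sum has variance $\lesssim\rho N(\rho^{2\beta}N^2/T)^2\asymp(\rho N)^{-1}$. By (6.1) it is at most $L^2$ with probability tending to one. In case (II), $\int e^{2\alpha u}h^2du\lesssim e^{2\alpha(1-\varepsilon)\rho}\psi\to0$. The support conditions in (III)–(V) hold by construction. Thus $\Theta$ has prior probability $1-o(1)$.

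We may project any estimator onto a ball of radius $C\sqrt\psi$ around $g_0$ which contains the support of the prior. This does not increase the loss on that support, and it makes the loss $O(\psi)$ there. Hence the minimax risk is at least the Bayes risk minus $o(\psi)$.

**Step 3: the Bayes risk.** By Lemma 6.1, (2.1), (6.3) and $\rho=o(T)$, the information on $z_\iota$ in finitely many observations $X(t_j)$ is at most
$$(1+o(1))\,T\big(\|h_\iota\|_{H^{-1}}^2+C\|h_\iota\|_{H^{-3/2}}^2\big)\le(1+o(1))\,T\xi_\iota^{-2}.$$
This is uniform in $z$, in $\iota$ and in the observation times. By the van Trees inequality, the Bayes risk for $\langle g,e_\iota\rangle$ is at least
$$\frac{(1-\varepsilon-o(1))^2}{(1+o(1))T\xi_\iota^{-2}+(1+\varepsilon)\tau_\iota^{-2}}\ge\Big(\frac{(1-\varepsilon)^3}{1+\varepsilon}-o(1)\Big)\frac{\xi_\iota^2}T(1-q_\iota).$$
Let the observation times increase to a dense subset of $[0,T]$. The posterior means converge in mean square, so the bound also holds for the continuous observation.

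By Bessel's inequality we may sum over $\iota$. Letting first $T\to\infty$ and then $\varepsilon\to0$, the Riemann sums satisfy
$$\frac1{\rho N^3}\sum_\iota\xi_\iota^2(1-q_\iota)\longrightarrow\int(1-q)_+\,d\omega=(d+2)c_*.$$
In view of (2.5), this proves the theorem. $\square$

**6.3. Corollary.** *Consider the classes (III) or (IV) for an arbitrary sequence with $\liminf\rho_T>0$. The minimax risk $\mathcal R_T$ tends to zero if and only if $\rho_T=o(T)$.*

*Proof.* Sufficiency is contained in Theorem 5.4. Suppose that $\rho_T\ge cT$ and $\mathcal R_T\to0$ along a sequence. Put $\rho_T':=T(\mathcal R_T+1/T)^{1/2}$, so that $\sqrt T\le\rho_T'=o(T)$. Eventually the given class contains the class (III) with delay $\rho_T'$. Theorem 6.2 then gives $\mathcal R_T\gtrsim(\mathcal R_T+1/T)^{s/(2s+3)}$, which contradicts $\mathcal R_T\to0$. $\square$
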